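# A Two-Thirds Law for the Minimum Blocking Probability of Content Push at the Critical Harvesting Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far the push policies of Gong, Zhou, Zhou and Niu for energy harvesting small cells can be improved. Their model is kept: $N$ contents have Zipf popularity and random lifetimes, and in each slot the base station sleeps, unicasts, or pushes the most popular unpushed content. Energy arrivals are i.i.d. and light-tailed, and the energy-efficient push threshold is assumed to stay below a fixed fraction of the catalogue. Near the critical harvesting rate at which the demand can just be met, we prove a lower bound on the blocking probability of every causal policy, with an explicit constant as $N\to\infty$. Simple stationary policies approach this bound arbitrarily closely. For Zipf parameter below one, the bounds match for battery capacities between $\omega(\log N)$ and $O(N^{2/3})$. The minimum blocking probability and the width of the critical window are then both of order $N^{-2/3}$, and the users' caches act as an extra battery of order $N^{2/3}$. Perfect energy forecasts over $o(N^{4/3})$ slots do not improve the constant, while the known constant-threshold policies keep a positive blocking floor. The limit formula also holds for larger Zipf parameters, on different scales.

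## I. Introduction

A small-cell base station (SBS) that runs on harvested energy must hand a request to the macro cell whenever it cannot afford to serve it. Content push reduces such blocking in two ways. One broadcast replaces many unicasts, and surplus energy can be spent now on contents that will be requested later. The second effect is hard to quantify, because pushed contents become outdated and each further content is less useful than the previous one.

Push with energy harvesting was proposed in the GreenDelivery framework [3] and formulated as a Markov decision process (MDP) in [2]. The closest work is that of Gong, Zhou, Zhou and Niu [1]. They compute the optimal policy by dynamic programming (DP), propose several constant-threshold policies, and give the blocking probabilities of two of them for an infinite battery. Their lower bound [1, Lemma 2] concerns threshold policies only, and the distance to the optimum is assessed numerically. Caching at an energy harvesting SBS is studied in [4], and push with a finite receiver buffer in [5]. For a single storage device, finite-battery losses are analyzed in [6], and a Brownian model of power control with packet dropping is solved in [7]. We know of no earlier result on the optimal blocking probability of the push model when the harvested energy is just sufficient.

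In this paper, we determine that probability asymptotically for a large catalogue. The starting point is the energy-efficient threshold of [1], which minimizes the mean energy needed to serve all requests. Since it is a minimizer, moving the number of pushed contents away from it wastes energy only to second order. The users' caches are therefore a storage device with quadratic leakage. The contributions are as follows, under the assumptions of Section II-D.

- We prove a lower bound with an explicit constant throughout the critical window. It holds for all policies of the MDP, including history-dependent ones with long energy forecasts (Theorem 1).
- For Zipf parameter below one, we show that the constant-threshold policies of [1] need strictly more than the critical rate to make blocking vanish. The ratio of the two rates can be arbitrarily large (Theorem 2).
- We construct stationary policies that approach the lower bound. This gives the exact asymptotic value of the DP in [1] (Theorem 3).
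- For Zipf parameter below one and arrivals such as Poisson, the battery needed by these policies is nearly the smallest possible (Theorem 4).

Several ideas are borrowed. Reduction to one workload variable and logarithmic safety stocks come from heavy-traffic queueing [8], [9]. The limit is an ergodic singular control problem of the kind solved by Karatzas [10], and our scaling function has the same form as the harvesting formula of Alvarez and Hening [11]. The balance behind the exponent $2/3$ is familiar from transaction costs [12]. Lemma 4 adapts Hajek's drift method [13]. What is new is the reduction of the push problem to this limit, with matching bounds for the slotted system. The proofs are self-contained.

Section II gives the model, and Section III the lower bound. Section IV treats threshold-based policies. Section V evaluates an example, and Section VI concludes. Proofs are in the appendices.

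## II. System Model and Problem Formulation

We use the model of [1], with the energy of one push as the unit.

### A. Content Request Model

The content of rank $i\le N$ has popularity $f_i=i^{-v}/\sum_{j\le N}j^{-v}$, where $v>0$. In each slot, independently, a request arrives with probability $p_u\in(0,1]$, and its rank is drawn from $f$.

Unicasting the request of slot $k$ takes energy $Q_k\in(0,1]$. The $Q_k$ are i.i.d., independent of the ranks, and have mean $q$. A cell-edge user costs as much as a push, so $\Pr(Q>1-\eta)>0$ for every $\eta>0$. This covers both the continuous and the discretized channel model of [1].

The users hold the $C_k$ most popular contents. A request of rank above $C_k$ is a *miss*. With $c$ pushed contents, a miss has probability
$$m(c)=p_u\sum_{c<i\le N}f_i .$$

### B. Action and Energy Model of the SBS

After seeing the request, the SBS sleeps ($U_k=0$), unicasts to a missing user ($U_k=Q_k$), or pushes the content of rank $C_k+1\le N$ ($U_k=1$). The energy used must satisfy $U_k\le E_k$, where $E_k$ is the battery level. The state evolves as
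$$E_{k+1}=\min\{B,\;E_k-U_k+A_k\},\qquad C_{k+1}=C_k+\mathbf 1\{\text{push}\}-D_k. \tag{1}$$
Here $B$ is the battery capacity, and the arrivals $A_k\ge0$ are i.i.d. with mean $\bar A$. The variable $D_k\in\{0,1\}$ indicates that a pushed content becomes outdated. It equals one with probability $\gamma C_k$, where $\gamma=p_c/N$ and $p_c\in(0,1]$. Given the past, the request, $A_k$ and $D_k$ are independent.

A miss is *blocked* unless it is unicast or its content is pushed in that slot. Let $\beta_k$ indicate blocking.

### C. Critical Harvesting Rate

Maintaining $c$ pushed contents and unicasting all misses takes mean energy
$$g(c)=\gamma c+q\,m(c),\qquad 0\le c\le N+1.$$
Define $\nu$ by $qp_uf_i=\gamma(\nu/i)^v$. Then
$$g(c)-g(c-1)=\gamma\bigl(1-(\nu/c)^v\bigr),\qquad 1\le c\le N, \tag{2}$$
and the last increment is $\gamma$. So $g$ is convex. When $\nu<N$, it is minimized at $n=\lfloor\nu\rfloor$, which is the threshold $C_{\rm thr,EE}$ of [1].

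We call $\rho=g(n)$ the *critical rate*. Put $G(c)=g(c)-\rho\ge0$, and let $\chi=\gamma n/\rho$ be the share of $\rho$ spent on push. Define
$$\sigma^2=\operatorname{Var}A+\gamma n(1-\gamma n)+m(n)\,\mathbb EQ^2-q^2m(n)^2,$$
$$L=\Bigl(\frac{\sigma^2n}{v\gamma}\Bigr)^{1/3},\qquad r=\frac{\sigma^2}{2L}. \tag{3}$$
Thus $\sigma^2$ is the variance of the net energy input. We will see that $L$ is the natural scale of stored energy, and $r$ that of blocking.

### D. Problem Formulation

Write $\langle\xi\rangle=\limsup_{T\to\infty}T^{-1}\sum_{k<T}\mathbb E\xi_k$, and identify events with their indicators. The *blocking probability* is $p=\langle\beta\rangle$. A *causal* policy may use the whole past, the current request, and randomization. Let $p^*$ be the infimum of $p$ over causal policies. In the discretized model, $p^*$ is the optimal DP value of [1]. A policy with *forecast* $\tau$ also knows $A_k,\dots,A_{k+\tau-1}$ in slot $k$.

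We let $N\to\infty$. The capacity $B$ and the law of $A$ may depend on $N$.

- **(A1)** The parameters $v,p_u,p_c$ and the law of $Q$ are fixed, and $(1-v)qp_u<p_c$.
- **(A2)** $\mathbb E[Ae^{\theta_0A}]\le K_0\bar A$ for fixed $\theta_0,K_0>0$.
- **(A3)** $(\bar A-\rho)/r\to\delta\in\mathbb R$ and $B/L\to b\in[0,\infty)$.

The inequality in (A1) says that $\lim n/N<1$, and it is automatic for $v\ge1$. Condition (A2) covers uniformly bounded arrivals and the Poisson arrivals simulated in [1]. Condition (A3) defines the critical window. Below, $K$ and $\kappa$ denote positive constants that do not depend on $N$ and may change from line to line.

**Lemma 1.** *Assume (A1)–(A3). Then $\bar A\sim\rho\le1$, $m(n)\asymp\sigma^2\asymp\rho$, and $1-m(n)-\gamma n\ge\kappa$ for large $N$. Also $L=o(n)$, $\gamma=o(r)$ and $r=o(\gamma n)$. The orders of magnitude are:*

| | $n$ | $\rho$ | $\chi$ | $L$ |
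|---|---|---|---|---|
| $v<1$ | $N$ | $1$ | $1$ | $N^{2/3}$ |
| $v=1$ | $N/\ln N$ | $\ln\ln N/\ln N$ | $1/\ln\ln N$ | $N^{2/3+o(1)}$ |
| $v>1$ | $N^{1/v}$ | $N^{1/v-1}$ | $1$ | $N^{2/(3v)}$ |

*Uniformly for $c=n+zL$ with $z$ in a bounded set,*
$$m(c)=m(n)+O(\gamma L),\qquad G(c)=r\,(z^2+o(1)). \tag{4}$$

*Proof:* See Appendix A.

## III. Lower Bound with Finite Battery Capacity

### A. Stored Energy

A push moves one unit from the battery to the caches. We therefore track the *stored energy*
$$Y_k=E_k+C_k-n,$$
which a push leaves unchanged. Let
$$X_k=A_k-D_k-Q_k\mathbf 1\{\text{a request of rank}>C_k+1\text{ arrives}\}.$$

**Lemma 2.** *Under every policy, $Y_{k+1}-Y_k\le X_k+\beta_k$. Under every causal policy and for every $B\le\infty$,*
$$p\ \ge\ \langle g(C+1)\rangle-\gamma-\bar A. \tag{5}$$

*Proof:* See Appendix A.

By (5), $p\ge\rho-\gamma-\bar A$. At $\bar A=\rho$ this says nothing, and blocking is caused by fluctuations. Informally, confining $Y$ to a range of length $\ell$ causes blocking of order $\sigma^2/\ell$. Absorbing that range in the caches wastes energy at a rate of order $v\gamma\ell^2/n$. The two terms balance at $\ell=L$.

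### B. Scaling Function

Define
$$\mu(y)=\delta-\operatorname{dist}(y,[0,b])^2,\qquad J(x)=\int_x^\infty\exp\Bigl(\int_x^y\mu(t)\,dt\Bigr)dy,$$
$$\Phi(\delta,b)=\frac1{\max_xJ(x)}. \tag{6}$$
In scaled units, $\mu(y)$ is the largest drift of the stored energy that is possible without blocking. Storage is free on $[0,b]$ and leaks quadratically outside it.

**Lemma 3.** *(a) The maximum in (6) is attained at $a=-\sqrt{\delta+\Phi}<0$. Let $w=1$ on $(-\infty,a]$ and $w=\Phi J$ on $[a,\infty)$. Then $0<w\le1$, $w(+\infty)=0$, and $w'$ is bounded and locally Lipschitz. Moreover,*
$$w'+\mu w\le-\Phi\ \text{ on }\mathbb R,\quad\text{with equality on }[a,\infty). \tag{7}$$

*(b) We have $1/\Phi(0,b)=b+\lambda(b)$, where*
$$1.287\ldots=3^{1/3}\,\Gamma(4/3)\le\lambda(b)\le\lambda(0)=1.794\ldots$$

*(c) For fixed $b$ and $\delta\to+\infty$, $\;-\ln\Phi=b\delta+\frac43\delta^{3/2}+O(\ln\delta)$.*

*Proof:* See Appendix B.

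### C. Bound for All Policies

**Theorem 1.** *Assume (A1)–(A3), and let $\tau=o(L^2/\rho)$. Uniformly over all policies with forecast $\tau$, including all causal policies,*
$$p\ \ge\ \bigl(\Phi(\delta,b)-o(1)\bigr)\,r .$$

*Proof:* See Appendix C.

For $v<1$, the bound is of order $N^{-2/3}$ and allows any forecast of length $o(N^{4/3})$. Such a forecast may be much longer than the mean content lifetime $N/p_c$.

The theorem concerns the action set of [1], in which contents are pushed in order of popularity. We do not claim it for an SBS that may broadcast arbitrary contents.

## IV. Threshold-based Policies

### A. Constant-Threshold Policies

Call a causal policy *push-first with threshold* $t\in\{0,\dots,N\}$ if it never unicasts when $C_k<t$ and never pushes when $C_k\ge t$. The push-only, always-push, energy-efficient (EETB) and greedy optimal policies of [1] are of this kind. So is the non-push policy, with $t=0$.

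**Theorem 2.** *For every $B\le\infty$, a push-first policy has $p\ge\gamma t\,m(t)/2$. If (A1) holds with $v<1$ and a sequence of push-first policies has $p\to0$, then*
$$\liminf\bar A\ \ge\ \min\{p_c,\;qp_u\}\ >\ \lim\rho . \tag{8}$$

*Proof:* See Appendix D.

The first statement is a variant of [1, Lemma 2] that needs no assumption on the energy supply. By (8), vanishing blocking requires enough energy to push everything or to unicast everything. When $p_c=qp_u$, we have
$$\frac{\lim\rho}{\min\{p_c,qp_u\}}=1-v(1-v)^{(1-v)/v}.$$
This ratio is $0.75$ at $v=0.5$, about $0.465$ at $v=0.8$, and tends to zero as $v\uparrow1$.

### B. Stored-Energy Threshold-based Policy

The next policy gives priority to unicast, as does the heuristic in [2], [3]. It pushes beyond $n$ only when the battery is nearly full. When the battery is nearly empty, it lets the pushed list shrink and keeps serving misses. It declines requests only when the stored energy $Y_k$ is low.

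Fix $\eta\in(0,1/2)$, take $a$ from Lemma 3, and set $H=\frac14\min\{B,\ln^2N\}$.

**Algorithm 1: Stored-energy threshold-based (SETB) policy**

1. Mark a miss as *declined* if $Y_k\le(a-1)L$, or if $Y_k\le aL$ and $Q_k>1-\eta$.
2. If there is a miss that is not declined and $Q_k\le E_k$, unicast it.
3. Otherwise, push if either $E_k>H$ and $C_k<n$, or $E_k>B-H$ and $C_k<N$.
4. Otherwise, sleep.

**Theorem 3.** *Assume (A1)–(A3) and $\chi B/\ln N\to\infty$. The SETB policy satisfies*
$$\limsup_{N\to\infty}\frac pr\le\frac{\Phi(\delta,b)+\eta}{1-2\eta}.$$
*Consequently,*
$$\boxed{\;p^*=\bigl(\Phi(\delta,b)+o(1)\bigr)\,\frac{\sigma^2}{2L}\;} \tag{9}$$

*Proof:* See Appendix E.

For $v\ne1$, the battery condition is $B/\ln N\to\infty$. At $\bar A=\rho$, Lemma 3(b) turns (9) into
$$p^*\sim\frac{\sigma^2}{2\,(B+\lambda(b)L)}. \tag{10}$$
So the caches add between $1.28L$ and $1.80L$ to the effective battery capacity. Lemma 3(c) describes the benefit of a small energy surplus. The battery contributes a term linear in $\delta$ to the decay exponent, and the caches contribute $\frac43\delta^{3/2}$.

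### C. Required Battery Capacity

By (9), a battery slightly larger than logarithmic performs as well as any battery of size $o(L)$, to first order. It cannot be made much smaller.

**Theorem 4.** *Assume (A1) with $v<1$, $\bar A-\rho\to0$, $B=o(N)$, and $\Pr(A=0)\ge\kappa$. For large $N$, every causal policy has $p\ge e^{-K(B+1)}$. In particular, $p=O(N^{-2/3})$ requires $B=\Omega(\ln N)$.*

*Proof:* See Appendix F.

## V. Numerical Example

The following figures evaluate the limit formulas and are not simulation results. As in [1], let $p_u=0.9$, let $Q$ be uniform on $\{1/5,2/5,\dots,1\}$, and let $5A$ be Poisson. Take $v=0.5$ and $p_c=0.54$. Then
$$n/N\to0.25,\qquad\rho\to0.405,\qquad\sigma^2\to0.3229,\qquad L\approx0.669\,N^{2/3}.$$

Set $\bar A=\rho$, using the exact value of $\rho$ for each $N$, and let $\ln N\ll B\ll N^{2/3}$. Then (10) gives $p^*\approx0.135\,N^{-2/3}$, and the caches act as a battery that holds $1.20\,N^{2/3}$ pushes.

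At the same harvesting rate, the EETB policy has blocking probability above $0.03$ for large $N$, whatever the battery. A push-first policy needs $\liminf\bar A\ge0.54$ to make blocking vanish.

For the value $v=1$ used in [1], Theorem 2 bounds the EETB blocking probability below by order $\ln\ln N/\ln^2N$. The optimum in Theorem 3 is $N^{-2/3+o(1)}$.

## VI. Conclusion

For the push model of [1] with a large catalogue, the minimum blocking probability in the critical window is given by the explicit function $\Phi$. It is approached by thresholds on the sum of the battery level and the number of pushed contents. Neither dependence on history nor an energy forecast of length $o(L^2/\rho)$ can improve the constant. The results are asymptotic and give no error bound for small catalogues. Correlated energy arrivals, and push in an order other than popularity, are left for future work.

## Appendix A: Proofs of Lemmas 1 and 2

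*Lemma 1.* For $v<1$, we have $\sum_{j\le N}j^{-v}\sim N^{1-v}/(1-v)$. Hence
$$\frac nN\to x_0=\Bigl(\frac{(1-v)qp_u}{p_c}\Bigr)^{1/v}<1,\qquad m(\lfloor xN\rfloor)\to p_u(1-x^{1-v}), \tag{11}$$
the latter uniformly in $x\in[0,1]$. It follows that
$$\lim\,(1-m(n))\ge p_ux_0^{1-v}=\frac{p_cx_0}{(1-v)q}>p_cx_0=\lim\gamma n.$$

For $v=1$, we have $n\asymp N/\ln N$ and $m(n)\sim p_u\ln(N/n)/\ln N$. For $v>1$, we have $n\asymp N^{1/v}$ and $m(n)\asymp n^{1-v}\asymp\gamma n$. In both cases $m(n)+\gamma n\to0$. This gives the orders of $n,\rho,\chi$, the relation $m(n)\asymp\rho$, and $1-m(n)-\gamma n\ge\kappa$. Also $\rho\le g(0)\le1$.

Next, by (A2),
$$\kappa\rho\le\gamma n(1-\gamma n)+q^2m(n)(1-m(n))\le\sigma^2\le K(\bar A+\rho).$$
Thus $L\to\infty$, and (A3) gives $\bar A-\rho=O(r)=o(\bar A+\rho)$. So $\bar A\sim\rho$, $\sigma^2\asymp\rho$ and $L^3\asymp n^2/\chi$. Therefore $L/n\to0$, $\gamma/r\asymp\chi L/n\to0$, and $r/(\gamma n)\asymp1/(\chi L)\to0$.

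For $|i-n|=O(L)$, we have $p_uf_i=O(\gamma)$, which gives the first part of (4). The increment (2) at $i$ equals $\gamma v(i-n)/n+O(\gamma/n+\gamma L^2/n^2)$. Summing and using $\gamma vL^2/(2n)=r$ gives the second part. ∎

*Lemma 2.* Let $O_k=(E_k-U_k+A_k-B)^+$ be the overflow. By (1),
$$Y_{k+1}-Y_k=A_k-D_k-Q_k\mathbf 1\{\text{unicast}\}-O_k. \tag{12}$$
A request of rank above $C_k+1$ is either unicast or blocked, and $Q_k\le1$. This proves the first claim. Under a causal policy,
$$\mathbb E[X_k\mid\text{past}]=\bar A+\gamma-g(C_k+1). \tag{13}$$
Sum over $k$ and use $Y_k\ge-n$ to obtain (5). ∎

## Appendix B: Proof of Lemma 3

(a) Write $J(x)=\int_0^\infty\exp(\int_x^{x+t}\mu)\,dt$. The integrand is at most $\exp(-t+\int_{\mathbb R}(\mu+1)^+)$. For $t>0$, it tends to zero as $|x|\to\infty$. Hence $J(\pm\infty)=0$, and $J$ has a maximizer $a$. Since $J'=-1-\mu J$, we get $\mu(a)=-\Phi$.

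Suppose $a\ge0$. Then $\mu\le-\Phi$ on $[a,\infty)$, strictly for large arguments, so $J(a)<1/\Phi$. This is a contradiction. Thus $a=-\sqrt{\delta+\Phi}<0$ and $\mu\le-\Phi$ on $(-\infty,a]$, which is (7) on that interval.

On $[a,\infty)$ we have $w'=-\Phi-\mu w$. This vanishes at $a$ and is locally Lipschitz. It is bounded because $J(y)\le1/|\mu(y)|$ for large $y$.

(b) For $\delta=0$ and $\ell\ge0$,
$$J(-\ell)=e^{-\ell^3/3}\Bigl(\int_0^\ell e^{t^3/3}dt+b+3^{1/3}\Gamma(4/3)\Bigr).$$
Taking $\ell=0$ gives the lower bound. The inequality $be^{-\ell^3/3}\le b$ gives $\lambda(b)\le\lambda(0)$. For $b=0$, the maximizer solves $\ell^2J(-\ell)=1$, which gives $\ell\approx0.7465$ and $J(-\ell)\approx1.794$.

(c) Let $\delta\ge1$ and $I=\int\mu^+=b\delta+\frac43\delta^{3/2}$. Outside an interval of length $b+2\sqrt{\delta+1}$, we have $\mu\le-1$. Hence $J\le e^I(b+2\sqrt{\delta+1}+1)$. On $[b+\sqrt\delta-\delta^{-1/2},\,b+\sqrt\delta]$ we have $0\le\mu\le2$, so $J(-\sqrt\delta)\ge e^{I-2}/\sqrt\delta$. ∎

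## Appendix C: Proof of Theorem 1

*Step 1: One-slot expansion.* Let $\varphi$ be bounded, with $\varphi'$ bounded and locally Lipschitz. Put $F(Y)=L\int_0^{Y/L}\varphi$ and $y=Y/L$. For all $Y$ and $x$,
$$|F(Y+x)-F(Y)-\varphi(y)x|\le\|\varphi'\|_\infty\frac{x^2}{2L}. \tag{14}$$
For $y$ in a bounded set, $|\varphi'(y+t)-\varphi'(y)|\le K|t|$ for all real $t$. For such $y$, the expression inside the absolute value in (14) equals $\varphi'(y)x^2/(2L)+O(|x|^3/L^2)$.

Fix $C=n+zL$, and let $X$ be formed as in Section III-A from a fresh request, arrival and departure. If $z$ is bounded, then (4), (13) and (A2) give
$$\mathbb EX=r(\delta-z^2+o(1)),\qquad\mathbb EX^2=\sigma^2(1+o(1)),\qquad\mathbb E|X|^3=O(\rho).$$
Hence, uniformly for bounded $y$ and $z$,
$$\mathbb E[F(Y+X)-F(Y)]=r\bigl[(\delta-z^2)\varphi(y)+\varphi'(y)+o(1)\bigr]. \tag{15}$$
The same estimates hold for $X^\circ=A-D-Q\mathbf 1\{\text{miss}\}$. For arbitrary $C$, we have $\mathbb EX^2\le K(\rho+G(C+1))$.

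*Step 2: The forecast.* Let
$$S_k=\sum_{j=k}^{k+\tau-1}(A_j-\bar A),\qquad\hat Y_k=Y_k+S_k.$$
Let $\hat X_k$ be $X_k$ with $A_{k+\tau}$ in place of $A_k$. Lemma 2 gives $\hat Y_{k+1}-\hat Y_k\le\hat X_k+\beta_k$.

Let $\mathcal F_k$ be the information available just before the request of slot $k$, including the forecast. Given $\mathcal F_k$, the variable $\hat X_k$ has the law of $X$ in Step 1 with $C=C_k$, whatever the policy. Since $\mathbb ES_k^2=O(\tau\rho)=o(L^2)$, there are $\epsilon_N\to0$ with $\Pr(|S_k|>\epsilon_NL)\to0$, uniformly in $k$.

*Step 3: Drift of the test function.* Fix $\eta\in(0,1)$ and take $\varphi=w+\eta$. Then $F$ is increasing and $(1+\eta)$-Lipschitz, so
$$\mathbb E[F(\hat Y_{k+1})-F(\hat Y_k)]\le(1+\eta)\,\mathbb E\beta_k+\mathbb E\Delta_k, \tag{16}$$
where $\Delta_k=\mathbb E[F(\hat Y_k+\hat X_k)-F(\hat Y_k)\mid\mathcal F_k]$. Write $G=G(C_k+1)$. By (13) and (14), in every state and for large $N$,
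$$\Delta_k\le2|\bar A-\rho+\gamma|-\eta G+\frac{K(\rho+G)}L\le K_1r-\frac\eta2G. \tag{17}$$
Choose a constant $Z$ with $\eta Z^2/4\ge K_1+\Phi$, and put $z=(C_k-n)/L$. There are three cases.

- Suppose $|z|>Z$. The function $G$ is monotone on each side of $n$, so (4) gives $G\ge rZ^2/2$. Then (17) yields $\Delta_k\le-r\Phi$.
- Suppose $|z|\le Z$ and $|S_k|\le\epsilon_NL$. Then $y=\hat Y_k/L=z+E_k/L+S_k/L$ is bounded, and $\operatorname{dist}(y,[0,b])\le|z|+o(1)$. So $\delta-z^2\le\mu(y)+o(1)$. By (15), (7) and $\mu\le|\delta|$, we get $\Delta_k\le r(-\Phi+\eta|\delta|+o(1))$.
- The remaining case has probability $o(1)$, and there $\Delta_k\le K_1r$.

Thus $\mathbb E\Delta_k\le r(-\Phi+\eta|\delta|+o(1))$, uniformly in $k$ and in the policy. For fixed $N$, $\mathbb E|F(\hat Y_k)|$ is bounded in $k$. Averaging (16) over time therefore gives
$$(1+\eta)\,p\ge r\,(\Phi-\eta|\delta|-o(1)).$$
Let $N\to\infty$ and then $\eta\downarrow0$. ∎

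## Appendix D: Proof of Theorem 2

Above $t$, the process $C_k$ can only decrease, so $\Pr(C_k>t)\to0$ as $k\to\infty$. Let $\pi_k=\Pr(C_k<t)$. There is no push at level $t$, so
$$\pi_{k+1}\ge\gamma t\Pr(C_k=t)\ge\gamma t-\pi_k-\Pr(C_k>t).$$
Hence $\langle C<t\rangle\ge\gamma t/2$. When $C_k<t$, every request of rank above $t$ is blocked. This gives $p\ge\gamma t\,m(t)/2$.

Now let $v<1$ and $p\to0$. Pass to a subsequence along which $\bar A$ tends to its lower limit and $t/N\to x$. The first part and (11) force $x\in\{0,1\}$.

- If $x=0$, then $\langle g(C+1)\rangle\ge q\,m(t+1)\to qp_u$.
- If $x=1$, note that the conditional blocking probability in any slot is at least $m(C_k+1)-m(t)$. So $\langle m(C+1)\rangle\to0$. By (11), $\langle C\le(1-\epsilon)N\rangle\to0$ for every $\epsilon>0$. Hence $\langle g(C+1)\rangle\ge p_c-o(1)$.

In both cases, (5) gives the first inequality of (8). Finally, $g(\lfloor xN\rfloor)\to p_cx+qp_u(1-x^{1-v})$ uniformly. This limit is strictly convex, has its minimum at $x_0\in(0,1)$, and takes the values $qp_u$ and $p_c$ at the endpoints. This proves the second inequality. ∎

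## Appendix E: Proof of Theorem 3

Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$. Call an event negligible if its time average is negligible. Let $\mathbb E_k$ denote expectation given the past, before the request of slot $k$. Write $y=Y_k/L$ and $z=(C_k-n)/L$. Constants may depend on $\eta$.

The assumptions give $\chi H/\ln N\to\infty$ and $H=o(L)$. In particular $H\ge2$ for large $N$, so the policy is feasible. By (A2), $\mathbb E(A-H/2)^+$ is negligible.

**Lemma 4.** *Let $R_k$ be a function of $(E_k,C_k)$ that is bounded for each $N$. Suppose $R_{k+1}-R_k\le\xi_k+\zeta_k$, where $|\xi_k|\le A_k+2$, $\zeta_k\ge0$, and $\langle\zeta\rangle$ is negligible. Suppose that for $s=\rho$ or $s=1$, whenever $R_k>0$,*
$$\mathbb E_k\xi_k\le-\kappa\chi s,\qquad\mathbb E_k\bigl[\xi_k^2e^{\theta_0|\xi_k|/2}\bigr]\le Ks.$$
*Then $\{R_k\ge H/2\}$ is negligible.*

*Proof:* Fix $j\ge1$ and put $\theta=2j\ln N/H=o(\chi)$. Let $V$ satisfy $V'(x)=\theta\min\{e^{\theta x},N^j\}$. Then $V'(x+t)\le V'(x)e^{\theta|t|}$, and $0\le V''\le\theta V'$ almost everywhere. Therefore
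$$V(R_{k+1})-V(R_k)\le V'(R_k)\bigl(\xi_k+\theta\xi_k^2e^{\theta|\xi_k|}\bigr)+\theta N^j\zeta_k.$$
If $R_k\le0$, the first term on the right has conditional mean at most $K\theta$. If $R_k>0$, its conditional mean is at most $-\frac\kappa2\chi sV'(R_k)$ for large $N$. Also $\chi s\ge\gamma n$, and $V'=\theta N^j$ on $[H/2,\infty)$. Averaging over time gives
$$\tfrac\kappa2\,\gamma n\,\langle R\ge H/2\rangle\le KN^{-j}+\langle\zeta\rangle.$$
Since $\gamma n\ge p_c/N$ and $j$ is arbitrary, the lemma follows. ∎

Choose a constant $Z>0$ with $w\le\eta/2$ on $[Z,\infty)$. Put $n_1=n+(Z+3)L$, which is below $N$ for large $N$.

A unicast requires $y>a-1$, which forces $C_k\ge n-O(L)$. By (4),
$$m(C_k)\le m(n)+O(\gamma L)\quad\text{whenever }y>a-1. \tag{18}$$

We now apply Lemma 4 several times. When $R_k\le0$, we always take $\xi_k=A_k+2$. When $R_k$ is a minimum of two terms, its increment is at most the increment of a term that attains the minimum. In Steps 1 and 2, $\zeta=0$.

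*Step 1: States without push.* Take $R=H-E$ or $R=\min\{B-H-E,\;C-n\}$. If $R_k>0$, there is no push and $E_k<B-H$.

If the battery term attains $R_k$, take $\xi_k=U_k-\min\{A_k,H\}$. By (18),
$$\mathbb E_k\xi_k\le q\,m(n)-\bar A+o(\gamma n)=-\gamma n(1-o(1)).$$
Otherwise $n<C_k\le n+B$, and we take $\xi_k=-D_k$, whose mean is at most $-\gamma n$. In both cases the moment condition holds with $s=\rho$, by (A2), (18) and $B=o(n)$. Hence, outside a negligible event,
$$E_k>H/2,\qquad C_k\ge n+H/2\ \Rightarrow\ E_k>B-3H/2. \tag{19}$$

*Step 2: States with push.* Take $R=\min\{E-e,\;c-C\}$, with $(e,c)=(H,n)$ or $(e,c)=(B-H,n_1)$. If $R_k>0$, the SBS pushes whenever it does not unicast. It pushes surely if $y\le a-1$. Using (18) otherwise, we get
$$\mathbb E_k\mathbf 1\{\text{push}\}\ge1-m(n)-o(1),\qquad\mathbb E_kU_k\ge1-m(n)+q\,m(n)-o(1).$$
Take $\xi_k=A_k-U_k$ or $\xi_k=D_k-\mathbf 1\{\text{push}\}$, according to the term that attains the minimum. Both have conditional mean at most $\gamma n-1+m(n)+o(1)\le-\kappa$, by Lemma 1. Lemma 4 applies with $s=1$. Outside a negligible event,
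$$C_k\le n-H/2\ \Rightarrow\ E_k<3H/2,\qquad C_k\le n_1-H/2\ \Rightarrow\ E_k<B-H/2. \tag{20}$$

*Step 3: Overflow and low stored energy.* Put $\zeta_k=O_k\mathbf 1\{y<Z+2\}$. If $y<Z+2$, then $C_k\le n_1-H/2$. So $\zeta_k\le(A_k-H/2)^+$ whenever (20) holds. Since always $\mathbb E_k\zeta_k\le\bar A$, the average $\langle\zeta\rangle$ is negligible.

Take $R=aL-Y$, and note that $Y$ never falls by more than $2$ in a slot. If $R_k>0$, then $y<a<0$ and $C_k<n$. By (12), we may use this $\zeta_k$ together with
$$\xi_k=D_k+Q_k\mathbf 1\{\text{unicast}\}-A_k.$$
No request with $Q_k>1-\eta$ is unicast, so (18) gives
$$\mathbb E_k\xi_k\le-m(n)\,\mathbb E\bigl[Q\mathbf 1\{Q>1-\eta\}\bigr]+o(\rho)\le-\kappa\rho.$$
The moment condition holds with $s=\rho$. Since $H=o(L)$, Lemma 4 shows that $\{y\le a-1\}$ is negligible.

Call a state *regular* if (19), (20) and $y>a-1$ hold. Irregular states are negligible. In a regular state $E_k\ge1$, so every miss that is not declined is unicast. Moreover, (19) and (20) give $|C_k-n|\le\operatorname{dist}(Y_k,[0,B])+3H/2$. Hence, uniformly over regular states,
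$$|z|\le\operatorname{dist}(y,[0,b])+o(1). \tag{21}$$

*Step 4: Counting declined requests.* Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,Z]$ and $0$ on $[Z+1,\infty)$, with $|\psi'|\le2$. Put $\varphi=w\psi$, and define $F$ as in Appendix C. Then $0\le\varphi\le1$, and by (7),
$$\varphi'+\mu\varphi=-\Phi\psi+w\psi'\ge-\Phi-\eta\quad\text{on }[a,\infty). \tag{22}$$

Let $d_k$ indicate a declined miss. In a regular state, (12) reads $Y_{k+1}-Y_k=X_k^\circ+Q_kd_k-O_k$. We claim that in every regular state,
$$\mathbb E_k[F(Y_{k+1})-F(Y_k)]\ge(1-2\eta)\,\mathbb E_kd_k-r(\Phi+\eta+o(1))-\mathbb E_k\zeta_k. \tag{23}$$

- If $y\ge Z+2$, then $d_k=0$. Also $F(Y_{k+1})=F(Y_k)$, because $Y_{k+1}\ge Y_k-2$.
- If $a<y<Z+2$, then $d_k=0$, and overflow lowers $F$ by at most $\zeta_k$. Now (15) for $X^\circ$, (21) and (22) give (23).
- If $a-1<y\le a$, then $\varphi(y)=1$ and $z$ is bounded. We have $\mathbb E_kX_k^\circ=O(r)$ and $\mathbb E_k(X_k^\circ+Q_kd_k)^2=O(\rho)$. By (14), the left side of (23) is at least $(1-\eta)\mathbb E_kd_k-O(r)-\mathbb E_k\zeta_k$. Here $\mathbb E_kd_k=m(C_k)\Pr(Q>1-\eta)\asymp\rho$. Since $r=o(\rho)$, the $O(r)$ term is at most $\eta\,\mathbb E_kd_k$ for large $N$.

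In an irregular state, $F$ falls by at most $2$. Since $F(Y_k)$ is bounded for fixed $N$, averaging over time gives
$$(1-2\eta)\langle d\rangle\le r(\Phi+\eta+o(1))+\text{negligible}.$$
We also have $p\le\langle d\rangle+\text{negligible}$, and negligible quantities are $o(r)$ because $\gamma=o(r)$. This proves the bound for the SETB policy. Letting $\eta\downarrow0$ and using Theorem 1 gives (9). ∎

## Appendix F: Proof of Theorem 4

Fix $x_0<x_1<x_2<1$. By the strict convexity noted in Appendix D, $G(c)\ge\kappa_1>0$ for all $c\ge x_1N$ and large $N$. By (5),
$$p\ge\kappa_1\langle C\ge x_1N\rangle-o(1).$$
If $\langle C\ge x_1N\rangle>1/2$, the claim follows.

Otherwise, let $j=\lfloor2B\rfloor+1=o(N)$, and consider a slot with $C_k<x_1N$. For some constant $\kappa_2>0$, the following has conditional probability at least $\kappa_2^{\,j}$: each of the slots $k,\dots,k+j-1$ brings no energy and has a request of rank above $x_2N$ with $Q>1/2$.

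None of these requests can be served by push, since $C$ grows by at most one per slot. Unicasting all of them needs more than $j/2>B$ energy. So at least one is blocked. Each blocked request is counted for at most $j$ starting slots. Hence $p\ge\kappa_2^{\,j}/(2j)\ge e^{-K(B+1)}$. ∎
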